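\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sec}{\operatorname{sec}}
\newcommand{\Non}{\operatorname{non}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sw}{\operatorname{sw}}
\newcommand{\slack}{\operatorname{slack}}
\newcommand{\evS}{\mathsf{S}}
\newcommand{\evN}{\mathsf{N}}
\newcommand{\mk}[1]{\langle #1\rangle}
\newcommand{\Exp}{\textsc{ExpTime}}
\newcommand{\TwoExp}{\textsc{2ExpTime}}

\title{The Notions of Opacity Are Not Equivalent\\ for Supervisory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
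Balun and Masopust showed that the verification problems for six standard notions of opacity can be transformed to one another in polynomial time. We show that this equivalence fails for enforcement. We consider deterministic finite plants, a supervisor that observes all events, and one intruder who knows the supervisor; nonblockingness is not required. In this setting, the existence of a supervisor is decidable for current-state, initial-state, initial-and-final-state, language-based, and K-step opacity. For infinite-step opacity as defined by Balun and Masopust, where a state may be neutral (neither secret nor non-secret), we prove that it is undecidable, even if the intruder observes only two events. Moreover, some plant can be made infinite-step opaque, but not by any computable supervisor. Both the second observable event and the neutral states are needed. If the intruder observes a single event, the problem is decidable and the most permissive supervisor, when it exists, is finite-state. Without neutral states, the problem is \TwoExp-complete, and hence it still has no polynomial-time transformation to the enforcement of current-state opacity.
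\end{abstract}

\section{Introduction}

A system is opaque if an intruder who sees some of its events can never be sure of its secret. Different kinds of secrets lead to current-state opacity (CSO), initial-state opacity (ISO), initial-and-final-state opacity (IFO), language-based opacity (LBO), K-step opacity (K-SO), and infinite-step opacity (INSO). The last two protect a visit to a secret state also against later observations, for $K$ steps and forever, respectively. Yin~\cite{Yin26} gives a recent overview.

For verification, the choice of the notion matters little. Wu and Lafortune~\cite{WL13} related the first four notions, and Balun and Masopust~\cite{BM21} completed the picture with polynomial-time transformations among all six. Their definitions have a set of secret states and a set of non-secret states, and the remaining states are called \emph{neutral}. They later gave transformations that avoid neutral states and are polynomial for $K$ written in binary~\cite{BM21b}. In addition, INSO coincides with $(2^n-2)$-step opacity for $n$-state systems~\cite{YL17}.

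A system that fails verification has to be repaired, and the classical tool is a supervisor that disables some of its events. It is natural to hope that one notion suffices here as well. For instance, Moulton et al.~\cite{Moulton} appeal to the transformations of Wu and Lafortune when they restrict synthesis to CSO. In this paper, we ask whether the equivalence of all six notions extends to enforcement.

We assume that the intruder knows the supervisor. Under this assumption, Dubreil et al.~\cite{DDM10} computed the most permissive supervisor for a secret given by a regular language, provided that the supervisor observes the controllable events and everything the intruder observes. For INSO without neutral states, Saboori and Hadjicostis~\cite{SH12} treated observable controllable events, and Xie et al.~\cite{XYL21} removed this restriction for a supervisor with the same observation as the intruder. Their algorithm is doubly exponential. To our knowledge, no matching lower bound was known, and INSO with a fully observing supervisor had not been settled. The obstacle to synthesis emphasized in the literature is a supervisor and an intruder with incomparable observations~\cite{Yin26}. Another one is the presence of several intruders, for which Badouel et al.~\cite{Badouel07} showed that the most permissive solution need not be regular.

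We work in a setting with neither obstacle. The plant is a deterministic finite automaton, the supervisor observes all events, and there is one intruder. Opacity is the only specification; in particular, we do not require nonblockingness. Our results, summarized in Table~\ref{tab}, are as follows.
\begin{enumerate}
\item With neutral states, the enforcement of INSO is undecidable, already for two observable events and one controllable event. There is also a fixed plant of this kind for which INSO-enforcing supervisors exist, but none of them is computable (Theorem~\ref{thm:undec}). The enforcement of each of the other five notions is decidable.
\item If the intruder observes a single event, the enforcement of INSO is decidable even with neutral states, and the most permissive solution is regular (Theorem~\ref{thm:unary}). We obtain no complexity bound in this case.
\item Without neutral states, the enforcement of INSO is \TwoExp-complete, already for two observable events, and so is that of K-SO with $K$ in binary (Theorem~\ref{thm:2exp}). The lower bound also applies to the problem of Xie et al.~\cite{XYL21}.
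\end{enumerate}
Consequently, the enforcement of INSO has no computable transformation to that of any of the other five notions. Without neutral states, it has no polynomial-time transformation to the enforcement of CSO. Neither statement depends on a complexity-theoretic conjecture.

\begin{table}[t]\centering
\begin{tabular}{@{}llll@{}}\toprule
Opacity notion & $|\Sigma_o|=1$ & $|\Sigma_o|\ge 2$ & Theorems\\\midrule
CSO, ISO, IFO, LBO & in \Exp & in \Exp & \ref{thm:cso}\\
K-SO & decidable & decidable & \ref{thm:cso}\\
K-SO, no neutral states & in \TwoExp & \TwoExp-complete & \ref{thm:upper}, \ref{thm:2exp}\\
INSO, no neutral states & in \TwoExp & \TwoExp-complete & \ref{thm:upper}, \ref{thm:2exp}\\
INSO & decidable & undecidable ($\Pi^0_1$-complete) & \ref{thm:undec}, \ref{thm:unary}\\\bottomrule
\end{tabular}
\caption{Existence of a fully observing supervisor enforcing opacity of a deterministic plant. The intruder observes the events of $\Sigma_o$, $K$ is in binary, and the languages of LBO are given by DFAs. Verification is in \textsc{PSpace} in every row~\cite{BM21,BM21b}.}
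\label{tab}
\end{table}

The difference from verification has a simple source. To hide a secret behavior, the supervisor must allow a non-secret behavior that looks the same. That behavior may visit a secret state at another moment, and then it has to be hidden in turn. Similar chains occur with several intruders~\cite{Badouel07}. For INSO, one intruder is enough to create them, and the part of the observation that follows the secret visit can serve as a queue.

\section{Preliminaries}

Let $\mathbb N=\{0,1,\ldots\}$. A \emph{plant} is a deterministic finite automaton (DFA) $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function. We write $n=|Q|$ and $\delta(w)=\delta(q_0,w)$, and $L(G)$ is the set of strings $w$ for which $\delta(w)$ is defined. A plant comes with sets $Q_S,Q_{NS}\subseteq Q$ of \emph{secret} and \emph{non-secret} states. The states outside $Q_S\cup Q_{NS}$ are \emph{neutral}.

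The alphabet $\Sigma$ is partitioned into \emph{observable} events $\Sigma_o$ and \emph{unobservable} events $\Sigma_{uo}$. These words always refer to the intruder. The projection $P\colon\Sigma^*\to\Sigma_o^*$ erases the unobservable events. Independently, $\Sigma$ is partitioned into \emph{controllable} events $\Sigma_c$ and \emph{uncontrollable} events $\Sigma_{uc}$.

A \emph{supervisor} assigns to every string of $L(G)$ a set of controllable events that are disabled after that string. The languages generated under supervision are exactly the nonempty prefix-closed languages $M\subseteq L(G)$ with $M\Sigma_{uc}\cap L(G)\subseteq M$~\cite{RW87}. We call them \emph{closed loops}. Finite-state supervisors correspond to regular closed loops, and computable supervisors to recursive closed loops.

The classes \Exp{} and \TwoExp{} consist of the problems solvable in time $2^{\mathrm{poly}}$ and $2^{2^{\mathrm{poly}}}$, respectively. They differ by the time hierarchy theorem, and \TwoExp{} equals alternating exponential space~\cite{CKS81}. The class $\Pi^0_1$ consists of the complements of recursively enumerable sets. Two disjoint sets are \emph{recursively inseparable} if no recursive set contains the first and is disjoint from the second. The Turing machines that accept the empty input and those that reject it form two such sets, and both are recursively enumerable~\cite{Rogers}.

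\section{Notions of Opacity under Control}

Since the intruder knows the supervisor, all strings in the definitions of opacity range over the closed loop. For $w\in L(G)$, let
\begin{align*}
\Sec(w)&=\{(P(s),P(t))\mid w=st,\ \delta(s)\in Q_S\},\\
\Non(w)&=\{(P(s),P(t))\mid w=st,\ \delta(s)\in Q_{NS}\}.
\end{align*}
We extend both maps to languages by union. A string $w$ \emph{covers} the pairs of $\Non(w)$. A prefix $s$ is called secret (non-secret) if $\delta(s)$ is. For a prefix-closed $M$, the sets $\Sec(M)$ and $\Non(M)$ are closed under replacing the second component by a prefix.

The following are the definitions of~\cite{BM21}, applied to a closed loop.

\begin{definition}[INSO, K-SO, CSO]
A closed loop $M$ is \emph{infinite-step opaque} if $\Sec(M)\subseteq\Non(M)$. It is \emph{$K$-step opaque} if every $(x,y)\in\Sec(M)$ with $|y|\le K$ belongs to $\Non(M)$, and \emph{current-state opaque} if it is $0$-step opaque. We regard INSO as the case $K=\infty$.
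\end{definition}

\begin{definition}[LBO]
Given DFAs for languages $L_S$ and $L_{NS}$, a closed loop $M$ is \emph{language-based opaque} if $P(M\cap L_S)\subseteq P(M\cap L_{NS})$.
\end{definition}

ISO and IFO concern plants with several initial states. We model these by a new initial state with a distinct unobservable uncontrollable event leading to each of them. ISO is then LBO for the languages of strings that start in a secret and in a non-secret initial state. IFO is LBO for the languages of strings whose pair of initial and current states is secret and non-secret. All these languages have DFAs of polynomial size.

\begin{definition}[Enforcement]
A notion of opacity is \emph{enforceable} in $G$ if some closed loop of $G$ satisfies it. The \emph{enforcement problem} is to decide whether this is the case.
\end{definition}

Each notion is preserved by arbitrary nonempty unions of closed loops. Hence, if it is enforceable, there is a largest closed loop satisfying it. Opacity is not inherited by sublanguages, so disabling all controllable events may fail even if a solution exists.

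\begin{example}\label{ex}
Let $L(G)$ consist of the prefixes of $\evS ab$ and $\evN ca\evS b$, with $\Sigma_o=\{a,b\}$ and $\Sigma_c=\{c\}$. The states entered by $\evS$ are secret, the state entered by $\evN$ is non-secret, and the others are neutral. The first string puts $(\eps,ab)$ into $\Sec(M)$ for every closed loop $M$. Covering this pair requires enabling $c$. That puts $(a,b)$ into $\Sec(M)$, and this pair has no cover. Thus INSO is not enforceable.

The transformation of INSO to CSO in~\cite{BM21} adds a secret and a non-secret copy of $G$. They are entered from the secret and the non-secret states, respectively, under a new observable event, which we take to be uncontrollable. In the resulting plant, CSO is enforced by enabling $c$ only in the non-secret copy. So this transformation does not preserve enforceability.
\end{example}

\section{Enforcement}

We begin with two auxiliary lemmas. For $D\subseteq\Sigma_o^*\times\Sigma_o^*$, let $M[D]$ be the set of all $w\in L(G)$ such that $\Sec(vu)\subseteq D$ for every prefix $v$ of $w$ and every $u\in\Sigma_{uc}^*$ with $vu\in L(G)$. Clearly, $M[D]$ grows with $D$.

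\begin{lemma}\label{lem:MD}
The language $M[D]$ is empty or a closed loop, and $\Sec(M[D])\subseteq D$. It contains every closed loop $M$ with $\Sec(M)\subseteq D$.
\end{lemma}
\begin{proof}
The defining condition passes from $w$ to its prefixes and to its uncontrollable extensions in $L(G)$. The choice $v=w$, $u=\eps$ gives $\Sec(w)\subseteq D$. If $w$ belongs to a closed loop $M$, then so do all the strings $vu$ of the definition.
\end{proof}

Next we adapt the binary encoding of~\cite[Lemma~2]{BM21}. Assume that $|\Sigma_o|\ge2$ and $\Sigma_o\subseteq\Sigma_{uc}$, and let $\kappa=\lceil\log_2|\Sigma_o|\rceil$. Let $f$ be a morphism that fixes the unobservable events and maps $\Sigma_o$ injectively into $\{0,1\}^\kappa$, where $0$ and $1$ are new observable uncontrollable events. The plant $G'$ replaces each observable transition $(p,\sigma,q)$ by a path labeled $f(\sigma)$. Paths leaving the same state share their common prefixes, and all new states are non-secret. The construction takes polynomial time and creates no neutral state and no controllable event.

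\begin{lemma}\label{lem:bin}
Mapping $M$ to the prefix closure $M'$ of $f(M)$ is a bijection between the closed loops of $G$ and those of $G'$. The language $M$ is regular (recursive) if and only if $M'$ is. For $K\in\mathbb N\cup\{\infty\}$, $M$ is $K$-step opaque if and only if $M'$ is $\kappa K$-step opaque.
\end{lemma}
\begin{proof}
Every string of $L(G')$ is uniquely of the form $f(w)z$ with $w\in L(G)$ and $z\in\{0,1\}^*$, $|z|<\kappa$. As the observable events are uncontrollable, this string lies in $M'$ exactly when $w\in M$, and it lies in a closed loop of $G'$ exactly when $f(w)$ does. The first two claims follow.

The set $\Sec(M')$ consists of the pairs $(f(x),y')$ where $(x,y)\in\Sec(M)$ and $y'$ is a prefix of $f(y)$. The pairs of $\Non(M')$ whose first component has length divisible by $\kappa$ arise from $\Non(M)$ in the same way. Since $\Sec(M)$ and $\Non(M)$ are closed under shortening $y$, the last claim follows.
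\end{proof}

\subsection{Enforcing CSO, ISO, IFO, LBO, and K-SO}\label{sec:cso}

The upper bounds of this section adapt the idea of Dubreil et al.~\cite{DDM10} that a supervisor needs only the state of the plant and the estimate of the intruder. We include the argument in order to cover neutral states.

For a closed loop $M$, let $R_M(x)=\{\delta(w)\mid w\in M,\ P(w)=x\}$. For a map $R\colon\Sigma_o^*\to2^Q$, let $M_R$ consist of all $w\in L(G)$ such that $\delta(v)\in R(P(v))$ for every prefix $v$ of $w$. For $X,Y\subseteq Q$, let $\cl_Y(X)$ be the set of states reachable from $X\cap Y$ by unobservable paths that stay in $Y$. We call $R$ \emph{consistent} if, for all $x\in\Sigma_o^*$ and $a\in\Sigma_o$:
\begin{enumerate}
\item $q_0\in R(\eps)=\cl_{R(\eps)}(\{q_0\})$ and $R(xa)=\cl_{R(xa)}(\delta(R(x),a))$;
\item $R(x)$ is closed under unobservable uncontrollable transitions;
\item $\delta(R(x),a)\subseteq R(xa)$ if $a$ is uncontrollable.
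\end{enumerate}
For every closed loop $M$, the map $R_M$ is consistent and $M\subseteq M_{R_M}$. Conversely, if $R$ is consistent, then $M_R$ contains $\eps$ and is a closed loop by conditions 2 and 3. Condition 1 gives $R_{M_R}=R$ by induction on $|x|$.

\begin{theorem}\label{thm:cso}
The enforcement problems for CSO, ISO, IFO, and LBO are in \Exp. The enforcement problem for K-SO, with $K\in\mathbb N$ part of the input, is decidable.
\end{theorem}
\begin{proof}
Call a subset of $Q$ safe if it avoids $Q_S$ or meets $Q_{NS}$. A closed loop $M$ is current-state opaque if and only if all values of $R_M$ are safe. Hence CSO is enforceable if and only if there is a consistent map with safe values.

Consistency only restricts $R(\eps)$ and relates $R(x)$ to $R(xa)$. We therefore start with all safe sets and repeatedly delete a set that, for some $a$, has no remaining admissible $a$-successor. The required map exists if and only if an admissible value of $R(\eps)$ survives. This takes time polynomial in $2^n$ and the size of $G$.

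LBO, and thus ISO and IFO, is CSO for the product of $G$ with complete DFAs for $L_S$ and $L_{NS}$. The product has the same closed loops as $G$.

For K-SO, we add $2(K+1)$ bits to the state of the plant without changing its language. For each $k\le K$, they record whether the string read so far can be written as $st$ with $|P(t)|=k$ and $s$ secret, and likewise with $s$ non-secret. Call a set of extended states safe if, for each $k$, it contains a state with the $k$th non-secret bit set whenever it contains one with the $k$th secret bit set. The same procedure applies.
\end{proof}

\subsection{Enforcing INSO}

\subsubsection{Relating INSO to K-SO}

We first show that every failure to enforce INSO is visible at some finite delay.

\begin{theorem}\label{thm:compact}
INSO is enforceable in $G$ if and only if $K$-step opacity is enforceable in $G$ for every $K\in\mathbb N$.
\end{theorem}
\begin{proof}
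One implication is immediate. For the other, let $M_K$ be the largest $K$-step opaque closed loop. Then $M_0\supseteq M_1\supseteq\cdots$, and $M=\bigcap_K M_K$ is a closed loop. Let $D_K=\Non(M_K)\cup\{(x,y)\mid |y|>K\}$. By Lemma~\ref{lem:MD}, $M[D_K]$ contains $M_K$ and is $K$-step opaque, so $M_K=M[D_K]$.

Every language $M[D]$ is closed under deleting unobservable cycles. Indeed, if $z\in\Sigma_{uo}^*$ and $\delta(wz)=\delta(w)$, then $w$ and $wz$ have the same continuations $v$ in $G$, and $\Sec(wv)\subseteq\Sec(wzv)$ for each of them.

Let $(x,y)\in\Sec(M)$. For every $K\ge|y|$, there is $st\in M_K$ with $s$ non-secret, $P(s)=x$, and $P(t)=y$. Deleting unobservable cycles inside $s$ and inside $t$, we may assume that $|st|\le n(|xy|+2)$. There are finitely many such strings, so one of them lies in infinitely many $M_K$, and hence in $M$. Thus $(x,y)\in\Non(M)$.
\end{proof}

\subsubsection{Transforming queue automata to INSO}

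A \emph{queue automaton} has a finite set $Z$ of states, distinct states $z_0,z_f\in Z$, an alphabet $\Gamma$, and a finite set $T\subseteq(Z\setminus\{z_f\})\times\Gamma\times\Gamma^*\times Z$ of rules. A rule $(z,b,\beta,z')$ takes a configuration $(z,by)$ to $(z',y\beta)$. A configuration is \emph{live} if some computation from it is infinite or reaches $z_f$. Deterministic queue automata simulate Turing machines by keeping the tape in the queue and rotating it~\cite{Kozen}. We may arrange that the simulation enters $z_f$ if the machine accepts, gets stuck in another state if it rejects, and runs forever otherwise.

Given a queue automaton and a regular set $Y_0\subseteq\Gamma^*$ of initial queue contents, we construct a plant $G$. Its observable events are the letters of $\Gamma$ and the \emph{markers} $\mk{z,r}$ for $z\in Z$ and $r\in\{0,1\}$. Its unobservable events are $\evS$, $\evN$, $c$, and the rules $\tau\in T$. Only $c$ is controllable.

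For $x,y\in\Gamma^*$, we call the pair $(x,y\mk{z,r})$ \emph{critical} if $z\ne z_f$ and $r=|x|\bmod2$. Such a pair \emph{represents} the configuration $(z,y)$; the string $x$ stands for the letters that have already left the queue. No other pairs are critical. The language $L(G)$ consists of the prefixes of the following strings, where $x$ and $y$ range over $\Gamma^*$:
\begin{enumerate}
\item[(I)] $\evS\,y\,\mk{z_0,0}$, for $y\in Y_0$;
\item[(F)] $x\,\evN\,y\,\mk{z,r}$, whenever $(x,y\mk{z,r})$ is not critical;
\item[(T)] for every rule $\tau=(z,b,\beta,z')$, with $r=|x|\bmod 2$, the two strings
\[
\tau\,x\,\evN\,b\,\evS\,y\,c\,\mk{z,r}
\qquad\text{and}\qquad
\tau\,x\,\evN\,b\,\evS\,y\,c\,\beta\,\mk{z',1-r}.
\]
\end{enumerate}
This language is effectively regular. We let $G$ be a DFA generating it that remembers the last event. As in Example~\ref{ex}, the states entered by $\evS$ are secret, those entered by $\evN$ are non-secret, and the others are neutral.

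We call $\sw(\tau,x,y)=\tau x\evN b\evS yc$ a \emph{switch}. Every closed loop contains all strings of $L(G)$ without $c$. It is determined by the set of switches it contains, and every set of switches is possible. The supervisor can allow the two strings of (T) only together.

\begin{lemma}\label{lem:queue}
INSO is enforceable in $G$ if and only if $(z_0,y)$ is live for every $y\in Y_0$. Moreover, if an infinite-step opaque closed loop contains $\sw(\tau,x,y)$ with $\tau=(z,b,\beta,z')$, then $(z',y\beta)$ is live.
\end{lemma}
\begin{proof}
Let $M$ be a closed loop. A pair of $\Sec(M)$ has the form $(x,y)$ or $(x,y\mk{z,r})$ with $x,y\in\Gamma^*$. If it is not critical, it is covered by a prefix of a string of type (F). Thus $M$ is infinite-step opaque if and only if every critical pair of $\Sec(M)$ lies in $\Non(M)$.

Consider a switch $\sw(\tau,x,y)\in M$. Its two completions contribute the following pairs with a marker:
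\[
\begin{array}{lll}
\text{to }\Non(M): & (x,\,by\mk{z,r}), & (x,\,by\beta\mk{z',1-r}),\\[2pt]
\text{to }\Sec(M): & (xb,\,y\mk{z,r}), & (xb,\,y\beta\mk{z',1-r}).
\end{array}
\]
The upper right and the lower left pair have the wrong parity and are not critical. Strings of type (F) cover no critical pair. Therefore:
\begin{enumerate}
\item[(a)] the critical pairs of $\Non(M)$ are the pairs $(x,by\mk{z,r})$ for the switches of $M$;
\item[(b)] the critical pairs of $\Sec(M)$ are the pairs $(\eps,y\mk{z_0,0})$ for $y\in Y_0$, and the pairs $(xb,y\beta\mk{z',1-r})$ for the switches of $M$ with $z'\ne z_f$.
\end{enumerate}

Assume that $M$ is infinite-step opaque, and let $C$ be the set of configurations represented by the critical pairs of $\Sec(M)$. By (a), each such pair is covered through a switch whose rule applies to the represented configuration. By (b), the resulting configuration has state $z_f$ or belongs to $C$. Hence all configurations of $C$ are live. Together with (b), this proves one implication and the last claim.

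Conversely, assume that the initial configurations are live. For each of them, fix a computation $(z_0,b_0y_0),(z_1,b_1y_1),\ldots$ with rules $\tau_0,\tau_1,\ldots$ that is infinite or ends in $z_f$. Let $M$ contain exactly the switches $\sw(\tau_i,b_0\cdots b_{i-1},y_i)$ of these computations. An initial pair in (b) is covered through the first switch of its computation. The pair in (b) that belongs to any switch is covered through the next switch. Hence $M$ is infinite-step opaque.
\end{proof}

\begin{theorem}\label{thm:undec}
The following holds for plants with neutral states, two observable events, and one controllable event that occurs at most once in each string.
\begin{enumerate}
\item The enforcement problem for INSO is $\Pi^0_1$-complete.
\item The plants with a regular infinite-step opaque closed loop and the plants with no infinite-step opaque closed loop are recursively inseparable. In particular, the existence of a finite-state supervisor enforcing INSO is undecidable.
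\item There is a plant in which INSO is enforceable, but not by a computable supervisor.
\end{enumerate}
\end{theorem}
\begin{proof}
The observable events of the above plant are uncontrollable, so Lemma~\ref{lem:bin} reduces their number to two in each part.

1. Membership in $\Pi^0_1$ holds for all plants by Theorems~\ref{thm:cso} and~\ref{thm:compact}. For hardness, take a Turing machine and modify it to reject whenever it halts. Apply Lemma~\ref{lem:queue} to the simulating queue automaton, with $Y_0$ containing only the encoding of the empty input. Then INSO is enforceable if and only if the machine does not halt.

2. Apply the same construction to an unmodified machine. If it rejects, INSO is not enforceable. If it accepts, the closed loop built in the proof of Lemma~\ref{lem:queue} has finitely many switches. It consists of the strings of $L(G)$ without $c$ and finitely many others, so it is regular.

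3. Let $A,B\subseteq\mathbb N$ be disjoint, recursively enumerable, and recursively inseparable. Take a queue automaton with states $z_A$ and $z_B$, from which it works deterministically, such that the computation from $(z_A,1^m\#)$ gets stuck outside $z_f$ if $m\in A$ and is infinite otherwise, and likewise for $z_B$ and $B$. Let the only rules from $z_0$ be $\tau_A=(z_0,\triangleright,\eps,z_A)$ and $\tau_B=(z_0,\triangleright,\eps,z_B)$, and let $Y_0=\triangleright1^*\#$. Since $A\cap B=\emptyset$, all initial configurations are live, and INSO is enforceable.

Let $M$ be any infinite-step opaque closed loop, and let $E=\{m\mid\sw(\tau_A,\eps,1^m\#)\notin M\}$. By Lemma~\ref{lem:queue}, $A\subseteq E$. If $m\in B$, the same lemma gives $\sw(\tau_B,\eps,1^m\#)\notin M$. The pair $(\eps,\triangleright1^m\#\mk{z_0,0})$ must then be covered through $\sw(\tau_A,\eps,1^m\#)$, so $m\notin E$. Thus $E$ separates $A$ from $B$. Hence $E$ is not recursive, and neither is $M$.
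\end{proof}

\begin{corollary}
If neutral states are allowed, the enforcement problem for INSO has no computable transformation to that for CSO, ISO, IFO, LBO, or K-SO. Nor is there a computable function $g$ such that INSO is enforceable in every $n$-state plant in which $g(n)$-step opacity is enforceable.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:cso}, either would make the enforcement of INSO decidable.
\end{proof}

\subsubsection{The case of a single observable event}

Let $\Sigma_o=\{a\}$. We write $\|w\|=|P(w)|$ and identify $(a^i,a^k)$ with $(i,k)$. A pair still carries two unbounded numbers, so it is not evident that the problem becomes easier. We show that the largest solution is ultimately periodic in $i$ and distinguishes only finitely many values of $k$.

Assume that INSO is enforceable, and let $M^\star$ be the largest infinite-step opaque closed loop. Let $\mathbb D=\{-1\}\cup\mathbb N\cup\{\infty\}$, and define $d\colon\mathbb N\to\mathbb D$ by
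\[
d(i)=\sup\{k\mid(i,k)\in\Non(M^\star)\},\qquad \sup\emptyset=-1.
\]
For $k\in\mathbb N$, we have $(i,k)\in\Non(M^\star)$ exactly when $k\le d(i)$. For any $d'\colon\mathbb N\to\mathbb D$, we write $M[d']$ for $M[\{(i,k)\in\mathbb N^2\mid k\le d'(i)\}]$. By Lemma~\ref{lem:MD}, $M[d]$ contains $M^\star$ and is infinite-step opaque. Hence $M^\star=M[d]$.

\begin{lemma}\label{lem:max}
Let $d'\ge d$. If $(i,k)\in\Non(M[d'])$ for all $i,k\in\mathbb N$ with $d(i)<k\le d'(i)$, then $d'=d$.
\end{lemma}
\begin{proof}
Since $M^\star\subseteq M[d']$, the set $\Non(M[d'])$ contains all $(i,k)$ with $k\le d'(i)$. Thus $M[d']$ is infinite-step opaque and equals $M^\star$, which gives $d'\le d$.
\end{proof}

We apply this lemma by moving covers in time. For $t\ge1$, a \emph{$t$-entry} is a string $e\in M^\star$ that ends with its $t$th occurrence of $a$. We put
\[
\slack(e)=\min\{\|s\|+d(\|s\|)-t\mid s\text{ is a secret proper prefix of }e\},\qquad\min\emptyset=\infty.
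\]
Opacity of $M^\star$ gives $\|v\|\le\slack(e)$ whenever $ev\in M^\star$. In particular, $\slack(e)\ge0$.

Let $ev\in M^\star$. A \emph{secret split} of $(e,v)$ is a pair of strings $(u_1,u_2)$ such that $eu_1u_2\in L(G)$, the prefix $eu_1$ is secret, and $u_1u_2=v'u$ for a prefix $v'$ of $v$ and some $u\in\Sigma_{uc}^*$. Every secret split has $eu_1u_2\in M^\star$, and hence
\begin{equation}\label{eq:split}
\|u_2\|\le d(t+\|u_1\|).
\end{equation}

\begin{lemma}\label{lem:splice}
Let $e$ be a $t$-entry and $e'$ a $t'$-entry with $\delta(e')=\delta(e)$ and $\slack(e')\ge\slack(e)$. Let $ev\in M^\star$ and $d'\ge d$. If $\|u_2\|\le d'(t'+\|u_1\|)$ for every secret split $(u_1,u_2)$ of $(e,v)$, then $e'v\in M[d']$.
\end{lemma}
\begin{proof}
The prefixes of $e'$ meet the condition defining $M[d']$, because $e'\in M[d]$. It remains to consider a string $e'v'u\in L(G)$, where $v'$ is a prefix of $v$ and $u\in\Sigma_{uc}^*$, and a secret prefix $s$ of this string. If $s$ is a proper prefix of $e'$, then $ev'u\in M^\star$ gives
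\[
\|v'u\|\le\slack(e)\le\slack(e')\le\|s\|+d(\|s\|)-t'.
\]
That is, at most $d(\|s\|)$ observable events follow $s$. Otherwise, $s=e'u_1$ and $v'u=u_1u_2$ for a secret split $(u_1,u_2)$, and the hypothesis applies.
\end{proof}

\begin{lemma}\label{lem:mono}
There are $t,p\ge1$ such that $d(i)\le d(i+p)$ for all $i\ge t$.
\end{lemma}
\begin{proof}
Let $A_t(q)$ be the maximal slack of a $t$-entry leading to $q$, or $-1$ if there is none. The maximum exists, because the $t$-entries have at most $t+1$ different slacks. Since $\mathbb D$ is well-ordered, Dickson's lemma gives $t<t'$ with $A_t(q)\le A_{t'}(q)$ for all $q\in Q$. Let $p=t'-t$. Define $d'(i)=\max\{d(i),d(i-p)\}$ for $i\ge t'$, and $d'(i)=d(i)$ for $i<t'$.

Let $k\in\mathbb N$ and $d(i)<k\le d'(i)$. Then $i-p\ge t$, and $(i-p,k)$ has a cover in $M^\star$. Write this cover as $ev$, where $e$ is a $t$-entry. The non-secret prefix that witnesses the cover extends or equals $e$. Choose a $t'$-entry $e'$ with the same state and at least the same slack. By~\eqref{eq:split}, every secret split of $(e,v)$ satisfies $\|u_2\|\le d(t+\|u_1\|)\le d'(t'+\|u_1\|)$. Hence $e'v\in M[d']$ by Lemma~\ref{lem:splice}, and $e'v$ covers $(i,k)$. Lemma~\ref{lem:max} gives $d'=d$, which is the claim.
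\end{proof}

Lemma~\ref{lem:mono} still allows $d$ to grow without bound through finite values. We exclude this by moving covers backwards in time and passing to a limit.

\begin{lemma}\label{lem:per}
The function $d$ is ultimately periodic.
\end{lemma}
\begin{proof}
Take $p$ from Lemma~\ref{lem:mono}. There is $t_0\ge1$ such that, on every residue class modulo $p$ restricted to $i\ge t_0$, either $d$ is constant, or $d$ is finite, at least $n$, and tends to infinity. Let $Y$ be the set of all $i\ge t_0$ in the classes of the second kind. We assume that $Y\ne\emptyset$ and derive a contradiction. Let $B\in\mathbb N$ bound the finite values of $d$ outside $Y$.

For $J\in\mathbb N$, let
\[
X_J=\{i\mid i+d(i)\ge J\}\qquad\text{and}\qquad t_J=\min(Y\cap X_J).
\]
As $d$ is finite on $Y$, $t_J$ tends to infinity with $J$. For large $J$, we thus have $t_J-p\in Y\setminus X_J$, and hence $J-t_J>d(t_J-p)-p$. So $J-t_J$ tends to infinity as well. From now on, $J$ is positive and large enough that $J-t_J>B$. Then
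\begin{equation}\label{eq:inf}
d(i)=\infty\quad\text{for every } i\in X_J\text{ with } i<t_J,
\end{equation}
because such an $i$ lies outside $Y$ and has $d(i)\ge J-i>B$.

Let $E_J$ be the set of states reached by $t_J$-entries of infinite slack. By the pigeonhole principle and a diagonal argument, there is an infinite increasing sequence of values of $J$ along which
\begin{itemize}
\item $E_J$ and $t_J\bmod p$ are constant, and
\item for each $j\in\mathbb N$, the truth value of ``$t_J+j\in X_J$'' is eventually constant.
\end{itemize}
Let $t'$ be the value of $t_J$ for the first member of the sequence, and let $X$ be the set of all $t'+j$ for which the eventual truth value is true. Define $d'=\infty$ on $X$ and $d'=d$ elsewhere. Since $t'\in X\cap Y$, we have $d'\ne d$. We show that $d'$ satisfies the hypothesis of Lemma~\ref{lem:max}, which is the desired contradiction.

Let $t'+j\in X$ and $k\in\mathbb N$. Take $J$ in the sequence so large that $J-t_J\ge j+k$ and the truth values for $0,\ldots,j+k$ have stabilized. Since $t_J+j\in X_J$, some $w\in M^\star$ covers $(t_J+j,\,J-t_J-j)$. We have $\|w\|=J$, so opacity of $M^\star$ gives $\|s\|\in X_J$ for every secret prefix $s$ of $w$.

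Let $ev$ be a prefix of $w$ covering $(t_J+j,k)$, where $e$ is a $t_J$-entry. Then $\|v\|=j+k$. By~\eqref{eq:inf}, $e$ has infinite slack. As $E_J$ is constant along the sequence, there is a $t'$-entry $e'$ of infinite slack with $\delta(e')=\delta(e)$. To apply Lemma~\ref{lem:splice}, let $(u_1,u_2)$ be a secret split of $(e,v)$, and put $j'=\|u_1\|$. We need $\|u_2\|\le d'(t'+j')$.

If $u_1$ is a prefix of $v$, then $eu_1$ is a secret prefix of $w$. Hence $t_J+j'\in X_J$ with $j'\le j+k$, and $d'(t'+j')=\infty$.

Otherwise, $u_2$ consists of uncontrollable events. The numbers $t_J+j'$ and $t'+j'$ are at least $t_0$ and congruent modulo $p$. If they lie outside $Y$, then $d$ has the same value at both, and~\eqref{eq:split} suffices. Suppose that they lie in $Y$. If $\|u_2\|\ge n$, the path of $u_2$ contains a cycle with an occurrence of $a$. Repeating this cycle gives uncontrollable continuations of the secret string $eu_1\in M^\star$ with arbitrarily many observable events, although $d(t_J+j')$ is finite. Hence $\|u_2\|<n\le d(t'+j')$.

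By Lemma~\ref{lem:splice}, $e'v\in M[d']$, and this string covers $(t'+j,k)$, as required.
\end{proof}

\begin{theorem}\label{thm:unary}
For plants with a single observable event, with or without neutral states, the enforcement problem for INSO is decidable. If INSO is enforceable, then the largest infinite-step opaque closed loop is regular.
\end{theorem}
\begin{proof}
Assume that INSO is enforceable. Let $V$ be the set of strings $sv\in L(G)$ with $s$ secret and $\|v\|>d(\|s\|)$. By Lemma~\ref{lem:per}, $d$ takes finitely many values, each on an ultimately periodic set. Hence $V$ is regular, and so is $V'=\{w\mid w\Sigma_{uc}^*\cap V\ne\emptyset\}$. Therefore $M^\star=M[d]=L(G)\setminus V'\Sigma^*$ is regular.

To decide enforceability, we run two searches in parallel. The first enumerates DFAs and tests whether the generated language is an infinite-step opaque closed loop. Being a closed loop is a matter of inclusions of regular languages, and opacity is verified on the product with $G$~\cite{BM21}. The second search uses Theorem~\ref{thm:cso} to look for a $K$ for which $K$-step opacity is not enforceable. The first search succeeds exactly when INSO is enforceable. By Theorem~\ref{thm:compact}, the second succeeds exactly when it is not.
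\end{proof}

\subsection{Enforcing INSO without Neutral States}

In this section, $Q=Q_S\cup Q_{NS}$, as in the definitions used in~\cite{SH12,XYL21}.

\subsubsection{Algorithmic complexity}

We combine the consistent maps of Section~\ref{sec:cso} with families of delayed estimates, which Xie et al.~\cite{XYL21} use as information states.

\begin{theorem}\label{thm:upper}
For plants without neutral states, the enforcement problems for INSO and for K-SO with $K$ in binary are in \TwoExp.
\end{theorem}
\begin{proof}
Let $K\in\mathbb N\cup\{\infty\}$. If $xy\in P(M)$, then $(x,y)\in\Sec(M)\cup\Non(M)$. Hence $M$ is $K$-step opaque if and only if $(x,y)\in\Non(M)$ whenever $xy\in P(M)$ and $|y|\le K$. This property passes to every larger closed loop with the same projection, and in particular to $M_{R_M}$. So it suffices to consider the closed loops $M_R$ for consistent $R$.

Let $U(x,y)$ be the set of states reached by the strings of $M_R$ that cover $(x,y)$. Then
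\[
U(x,\eps)=\cl_{R(x)}(Q_{NS}),\qquad U(x,ya)=\cl_{R(xya)}(\delta(U(x,y),a)).
\]
For $K=\infty$, let $F(z)$ be the set $\{U(x,y)\mid xy=z\}$. For finite $K$, let $F(z)$ be the list of the sets $U(x,y)$ with $xy=z$ and $|y|\le K$, ordered by $|y|$. In both cases, $F(za)$ is determined by $F(z)$, $a$, and $R(za)$. The closed loop $M_R$ is $K$-step opaque if and only if, for all $z$, either $R(z)=\emptyset$ or $\emptyset$ does not occur in $F(z)$.

We run the deletion procedure of Theorem~\ref{thm:cso} on the possible values of $(R(z),F(z))$. There are $2^n2^{2^n}$ of them for $K=\infty$, and $2^{O(n(K+1))}$ for finite $K$.
\end{proof}

\subsubsection{Transforming alternating machines to games}

A \emph{factor game} is played over an alphabet $\Delta=\Gamma\times\{0,1\}$. It consists of an arena and of tests $\mathcal T_1,\ldots,\mathcal T_r$, $r\ge1$. The \emph{arena} is a DFA $A_0$ over $\Delta$ in which a state has a transition under $(\gamma,0)$ if and only if it has one under $(\gamma,1)$. We then say that $\gamma$ is \emph{available}. A \emph{test} is a nonempty finite set of complete DFAs over $\Delta$ with accepting states. A string is \emph{forbidden} if all DFAs of some test accept it.

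In each round, the player chooses an available $\gamma$ and the opponent adds a bit. A \emph{strategy} is a nonempty prefix-closed set $W\subseteq L(A_0)$ in which the one-letter extensions of each $x\in W$ are exactly $x(\gamma,0)$ and $x(\gamma,1)$, for some $\gamma$ depending on $x$. It is \emph{$k$-safe} if no string of $W$ has a forbidden factor of length at most $k$, and \emph{safe} if it is $k$-safe for all $k$.

The next lemma uses the standard device of preceding each tape cell by its binary address, as in Vardi and Stockmeyer~\cite{VS85}.

\begin{lemma}\label{lem:game}
Let $L\in\TwoExp$. From an input, we can compute in polynomial time a factor game and a number $k$ in binary with the following properties. If the input belongs to $L$, there is a safe strategy. Otherwise, there is no $k$-safe strategy.
\end{lemma}
\begin{proof}
Take an alternating exponential-space machine for $L$ that halts on all branches. We may assume that each configuration has two moves, numbered $0$ and $1$ and possibly equal, and that halting configurations repeat forever. A configuration is a string $c_0\cdots c_{N-1}$ over a fixed alphabet $C$, where $N=2^m$ and $m$ is polynomial in the length of the input. The state is stored in the scanned cell, and $c_0=c_{N-1}=\$$ are borders that are never scanned.

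For $\alpha,b\in\{0,1\}$, the \emph{$(\alpha,b)$-successor} of a configuration is obtained by move $\alpha$ if the configuration is existential, and by move $b$ otherwise. For $0<j<N-1$, its $j$th cell is $\rho_{\alpha,b}(c_{j-1},c_j,c_{j+1})$ for a fixed function $\rho_{\alpha,b}$. The input is accepted if and only if the values $\alpha$ can be chosen, step by step and against all values $b$, so that the rejecting state never appears.

Let $\Gamma=C\cup(\{1,\ldots,m\}\times\{0,1\})\cup\{\#_0,\#_1\}$. We ignore the bits of the opponent, except those attached to $\#_0$ and $\#_1$. The \emph{block} with address $j$ and content $c\in C$ is $(1,j_1)\cdots(m,j_m)\,c$, where $j_1,\ldots,j_m$ are the bits of $j$, least significant first. The arena imposes the following format, for which polynomially many states suffice.
\begin{itemize}
\item The play consists of rows of blocks, and each row is followed by $\#_0$ or $\#_1$.
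\item A row starts with address $0$ and ends with its first block of address $N-1$. These two blocks have content $\$$.
\item Between its borders, the first row contains the input with the initial state, followed by blanks.
\item No content includes the rejecting state.
\end{itemize}

For each $i\le m$, there is a test consisting of one DFA with $O(m)$ states. It accepts the strings of two blocks, with addresses $j$ and $j'$, such that the $i$th bits of $j'$ and $j+1$ differ.

One further test consists of $m+1$ DFAs of polynomial size. The first accepts the strings that consist of at least three blocks, a letter $(\#_\alpha,b)$, and at least one more block, such that the last content differs from $\rho_{\alpha,b}$ applied to the first three contents. For each $i\le m$, another DFA accepts if the second and the last address letter of the form $(i,\cdot)$ are equal. Together, these $m$ DFAs say that the second and the last block have the same address. Let $k=(N+2)(m+1)+1$.

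If the input is accepted, the player writes the true computation with correct addresses and chooses the letters $\#_\alpha$ so as to avoid rejection. No forbidden factor appears.

Conversely, consider a $k$-safe strategy. By the first $m$ tests, every row has the addresses $0,\ldots,N-1$ in this order. For $0<j<N-1$, the factor from block $j-1$ of one row to block $j$ of the next has length exactly $k$. By the last test, the row following $(\#_\alpha,b)$ is therefore the $(\alpha,b)$-successor of the row preceding it. Since the arena excludes the rejecting state, the input is accepted.
\end{proof}

\subsubsection{Transforming games to INSO}

From a factor game, we construct a plant $G$. A supervisor may disable all controllable events, so opacity itself has to force it to keep playing. This is the purpose of the event $!$ below.

The observable events are the letters of $\Delta$ and new events $!,?_1,\ldots,?_r$. The unobservable events are $c_\gamma$ for $\gamma\in\Gamma$, an event $u$, and an event $u_A$ for every DFA $A$ of every test. Only the events $c_\gamma$ are controllable. Let $H$ be the disjoint union of the arena and all DFAs of all tests. The states of $G$ are the states $p$ of $H$, the pairs $(p,\gamma)$ with $\gamma$ available at $p$, and three states $h$, $\bot_S$, and $\bot_{NS}$. The initial state is that of $A_0$. The states $h$ and $\bot_{NS}$ are non-secret, and all other states are secret. The transitions are as follows:
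\begin{enumerate}
\item $p\xrightarrow{c_\gamma}(p,\gamma)\xrightarrow{(\gamma,b)}p'$ for every transition of $H$ from $p$ to $p'$ under $(\gamma,b)$;
\item $p\xrightarrow{u}h$ for every state $p$ of $A_0$, and a transition under $u_A$ from $h$ to the initial state of $A$;
\item $p\xrightarrow{!}\bot_S$ for every state $p$ of $H$, and $(p,\gamma)\xrightarrow{!}\bot_{NS}$ if $p$ is a state of $A_0$;
\item $p\xrightarrow{?_\nu}\bot_{NS}$ if $p$ is a state of $A_0$ or a non-accepting state of a DFA of $\mathcal T_\nu$.
\end{enumerate}
The plant is deterministic and can be built in polynomial time. For $x\in\Delta^*$, let $\hat x$ be obtained by inserting $c_\gamma$ before every letter $(\gamma,b)$.

\begin{lemma}\label{lem:plant}
If the game has a safe strategy, then INSO is enforceable in $G$ by a supervisor whose decisions depend only on the projection $P$. If $(k+1)$-step opacity is enforceable in $G$, then the game has a $k$-safe strategy.
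\end{lemma}
\begin{proof}
Let $W$ be a safe strategy. After an observation $x\in W$, the supervisor enables only the event $c_\gamma$ that $W$ prescribes at $x$. The observations of the resulting closed loop $M$ are the strings of $W$, possibly followed by $!$ or by some $?_\nu$. We cover every factorization of every observation. Let $xy\in W$.
\begin{itemize}
\item The pairs $(x,y)$ and $(x,y!)$ are covered by $\hat xuu_A\hat y$ and $\hat xuu_A\hat y\,!$, for any $A$.
\item The pair $(x,y?_\nu)$ is covered by $\hat xuu_A\hat y\,?_\nu$, where $A\in\mathcal T_\nu$ rejects $y$. Such an $A$ exists, because $y$ is not forbidden.
\item The pairs $(x!,\eps)$ and $(x?_\nu,\eps)$ are covered by $\hat xc_\gamma!$ and $\hat x\,?_\nu$, where $\gamma$ is prescribed at $x$.
\end{itemize}
All these strings belong to $M$, and hence $M$ is infinite-step opaque.

Now let $M$ be a $(k+1)$-step opaque closed loop, and let $\hat x\in M$. Then $\hat x!\in M$ leads to a secret state, so $(x!,\eps)$ has a cover in $M$. The only strings with projection $x!$ that lead to a non-secret state are of the form $\hat xc_\gamma!$. Hence $\hat xc_\gamma\in M$ for some $\gamma$, and both $\hat xc_\gamma(\gamma,0)$ and $\hat xc_\gamma(\gamma,1)$ belong to $M$. Starting from $\eps$ and choosing one such $\gamma$ each time, we obtain a strategy $W$ with $\hat x\in M$ for all $x\in W$.

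Let $xy\in W$ with $|y|\le k$, and let $\nu\le r$. The string $\hat x\hat y\,?_\nu\in M$ has the secret prefix $\hat x$, so $(x,y?_\nu)$ has a cover. The only non-secret state reachable with observation $x$ is $h$. From $h$, the observation $y?_\nu$ is possible only if some DFA of $\mathcal T_\nu$ rejects $y$. Thus $y$ is not forbidden. Since $W$ is prefix-closed, it is $k$-safe.
\end{proof}

\begin{theorem}\label{thm:2exp}
For plants without neutral states, the enforcement problems for INSO and for K-SO with $K$ in binary are \TwoExp-complete, already for two observable events. Both remain \TwoExp-hard if the supervisor observes only $\Sigma_o$.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{thm:upper}. For hardness, we compose Lemmas~\ref{lem:game}, \ref{lem:plant}, and~\ref{lem:bin}. An accepted input gives a plant in which INSO is enforced by a supervisor that observes only $\Sigma_o$. This remains true after the binary encoding, because controllable events occur only between complete code words. A rejected input gives a plant in which no supervisor enforces $K$-step opacity for $K=\kappa(k+1)$.
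\end{proof}

In particular, the problem solved by Xie et al.~\cite{XYL21} in doubly exponential time is \TwoExp-hard. Since $\Exp\ne\TwoExp$, Theorems~\ref{thm:cso} and~\ref{thm:2exp} also give the following.

\begin{corollary}
Even for plants without neutral states and with two observable events, the enforcement problem for INSO has no polynomial-time transformation to that for CSO, ISO, IFO, or LBO. The same holds for K-SO with $K$ in binary in place of INSO.
\end{corollary}

\section{Conclusions}

For deterministic plants, a fully observing supervisor, and an intruder who knows the supervisor, the six notions of opacity do not have equivalent enforcement problems. Undecidability arises from three features together: an unbounded delay, neutral states, and at least two observable events. Removing any one of them restores decidability. In particular, neutral states, which are harmless for verification, cannot be eliminated from the enforcement problem for INSO by any algorithm. Without them, the problem is \TwoExp-complete, whereas the enforcement of CSO is in \Exp.

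Two questions about a single observable event remain open: the complexity of enforcing INSO with neutral states, and whether the problem stays decidable when the supervisor must be nonblocking.

\end{document}
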